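# A Short Proof of Best-of-Both-Worlds Regret for Markov Decision Processes with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov Decision Process (MDP), rewards may be stochastic or adversarial, and the learner may not know which. For known transitions and a finite policy set, Anonymous (n.d.) states that one algorithm attains, with high probability, $O(\text{poly}\log K)$ regret in the first case and $\tilde O(\sqrt K)$ regret in the second, where $K$ is the number of episodes. We give a short, self-contained proof using a simpler algorithm. The algorithm tries guesses of the gap in decreasing order and discards a guess when one signed sum of observed rewards leaves a prescribed interval. Its only subroutine is a multiplicative weights rule without forced exploration, and the only external result in the analysis is Ville's inequality. We recover the stochastic bound and improve the adversarial bound by a factor $\sqrt{H\log K}$, where $H$ is the episode length.

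## 1 Introduction

In episodic reinforcement learning, an agent repeatedly executes a policy and observes the rewards along its trajectory. Linear function approximation allows regret bounds that depend on a feature dimension $d$ instead of the number of states. The attainable regret then depends on how the rewards arise. It is logarithmic in $K$ for a fixed reward function and of order $\sqrt K$ against an adversary. A best-of-both-worlds (BoBW) algorithm attains both rates, up to logarithmic factors, without being told the setting.

For linear MDP with known transition and a finite policy set $\Pi$, the main result of Anonymous (n.d., Theorems 2 and 3) is a single algorithm whose regret is, with probability at least $1-\delta$,

$$
O\!\left(\frac{dH^2\log K\,\log(|\Pi|K/\delta)}{\Delta_{\min}}\right)
\qquad\text{and}\qquad
O\!\left(\sqrt{dH^3K\log K\,\log(|\Pi|K/\delta)}\right)
\tag{1}
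$$

in the stochastic and adversarial settings respectively. Here $\Delta_{\min}$ is the gap between the two best policies, and the adversary may be adaptive. Their proof estimates the gap of every policy. It uses a constrained optimization problem, a minimax argument, optimal designs, Catoni estimators and four detection conditions.

In this paper, we prove that both bounds in (1) can be attained without estimating any gap. The algorithm differs from theirs, while the model, the feedback and the notion of regret are the same. The proof rests on two facts. First, an epoch with gap guess $g$ costs $\tilde O(1/g)$ regret in *every* environment. Second, in a stochastic environment, the epoch with the right guess never ends. Each regret bound then follows by summing over epochs.

## 2 Related Work

**Linear MDP.** For stochastic rewards, Jin et al. (2020) prove a $\sqrt K$-type bound and He et al. (2021) a logarithmic one. Neu & Olkhovskaya (2021) bound the expected regret for adversarial rewards with known transition.

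**Best-of-both-worlds.** Bubeck & Slivkins (2012) introduce the problem for multi-armed bandits. Resampling apparently bad arms at a rate of order $1/k$ and checking their performance from both sides are their ideas. Lee et al. (2021) develop the detection approach for linear bandits, and Anonymous (n.d.) adapts it to linear MDP. Another line of work uses Follow-the-Regularized-Leader (Jin & Luo, 2020; Kong et al., 2023; Ito & Takemura, 2023; Dann et al., 2023; Zhao & Tan, 2026). Its guarantees hold in expectation and do not give the high-probability statement (1).

Wei et al. (2022) compare a candidate policy with a base learner that runs on all the other policies, in order to handle corruption. Dann et al. (2023) use the same device and select the candidate by play counts. We borrow both ideas.

The closest work is Pacchiano et al. (2022), which gives high-probability BoBW guarantees for the more general problem of model selection. Our second phase has the architecture of their exploitation phase: play the candidate, occasionally call a learner on the remaining policies, and test the difference in rewards. They enter that phase through a gap-estimation procedure based on regret balancing. They also need a base learner that is stable under importance-weighted feedback, which they obtain from a variant of Geometric Hedge. Our proof needs neither component.

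**High-probability adversarial bounds.** The reward estimator and the variance bonus in our subroutine follow Bartlett et al. (2008). Zimmert & Lattimore (2022) give nearly optimal rates for linear bandits. Using a polynomial update factor goes back to Prod (Cesa-Bianchi et al., 2007), and using a quadratic factor to get concentration from second moments is the idea behind Catoni (2012). Neu (2015) removes forced exploration for multi-armed bandits by a different method. We have not seen our particular update elsewhere.

## 3 Setting

The agent interacts for $K\ge2$ episodes with an MDP of episode length $H$, whose transition function and initial state distribution are known. It is given a finite policy set $\Pi$ with $|\Pi|\ge2$. In episode $k$ it executes some $\pi_k\in\Pi$. At each step $h$ it observes a reward $y_{k,h}$, equal to $r_{k,h}(s_{k,h},a_{k,h})$ plus conditionally zero-mean noise.

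**Assumption 1.** *(Linear rewards) There are a known feature map $\phi$ into $\mathbb R^d$ and unknown vectors $\theta_{k,h}$ such that $r_{k,h}(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle\in[0,1]$. The observations satisfy $|y_{k,h}|\le1$.*

The bound on the observations is implicit in Anonymous (n.d.), for example in the proof of their Lemma 9. Any other constant bound reduces to it by rescaling.

In the adversarial setting, $\theta_k=(\theta_{k,h})_h$ may depend on everything that happened before episode $k$. In the stochastic setting, $\theta_k$ does not change with $k$, and the optimal policy in $\Pi$ is unique, as in Anonymous (n.d.). Let $\mathcal F_k$ be generated by the history before episode $k$ together with $\theta_k$. The agent uses fresh randomness in each episode.

The vectors $\phi_{\pi,h}=\mathbb E[\phi(s_h,a_h)\mid\pi]$ are known. The value of a policy and the regret are

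$$
V_k^\pi=\sum_{h=1}^H\langle\phi_{\pi,h},\theta_{k,h}\rangle,
\qquad
\mathrm{Reg}(K;\Pi)=\max_{\pi\in\Pi}\sum_{k=1}^K\left(V_k^\pi-V_k^{\pi_k}\right).
$$

We work with the normalized quantities

$$
u_k(\pi)=V_k^\pi/H\in[0,1],\qquad Y_k=\frac1H\sum_{h=1}^H y_{k,h}\in[-1,1].
$$

The *normalized regret against $\pi$* over a set of episodes is the sum of $u_k(\pi)-u_k(\pi_k)$ over that set. Given $\mathcal F_k$ and the random choices that determine $\pi_k$, the mean of $y_{k,h}$ is $\langle\phi_{\pi_k,h},\theta_{k,h}\rangle$, so the mean of $Y_k$ is $u_k(\pi_k)$.

## 4 Algorithm

We begin with the subroutine, an adversarial learner on a nonempty set $\Gamma\subseteq\Pi$. Below, $\Sigma^+$ denotes the pseudo-inverse of $\Sigma$.

---

**Algorithm 1** Quadratic weights, $\mathrm{QW}(\Gamma,\eta)$

Start with $w(\pi)=1$ for all $\pi\in\Gamma$. When called in episode $k$:

1. Draw $\pi_k$ from the distribution $p\propto w$ and execute it.
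2. With $\Sigma_h=\sum_{\pi\in\Gamma}p(\pi)\phi_{\pi,h}\phi_{\pi,h}^\top$, compute for each $\pi\in\Gamma$
$$
z(\pi)=\frac{\eta}{H}\sum_{h=1}^H\phi_{\pi,h}^\top\Sigma_h^+\phi_{\pi_k,h}\,y_{k,h},
\qquad
b(\pi)=\frac{\eta^2}{H}\sum_{h=1}^H\phi_{\pi,h}^\top\Sigma_h^+\phi_{\pi,h}.
$$
3. Multiply $w(\pi)$ by $f(\pi)=1+z(\pi)+z(\pi)^2+2b(\pi)$.

---

**Theorem 1.** *Let $0<\eta\le1/4$ and $L\ge\log|\Gamma|$. Suppose that in each episode the decision whether to call Algorithm 1 is made before $\pi_k$ is drawn. With probability at least $1-(|\Gamma|+2)e^{-L}$, for all $N$ and all $\pi\in\Gamma$, the normalized regret against $\pi$ over the first $N$ calls is at most*

$$
4L/\eta+4\eta dN .
$$

The proof is in Appendix B.

The main algorithm runs in epochs, each with a guess $g$ of the normalized gap. The first phase of an epoch selects a candidate $\hat\pi$. The second phase consists of blocks of doubling length, in which $\hat\pi$ is compared with a copy of QW that may play every policy except $\hat\pi$.

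---

**Algorithm 2** BoBW for linear MDP (halted after $K$ episodes)

Set $L=\lceil\log(5|\Pi|K/\delta)\rceil$. For $\varepsilon=\frac14,\frac18,\frac1{16},\dots$, run an epoch with

$$
\eta=\varepsilon/d,\qquad m=dL/\varepsilon^2,\qquad B=12m\varepsilon,\qquad g=17B/m=204\,\varepsilon .
$$

*First phase.* Run a fresh $\mathrm{QW}(\Pi,\eta)$ for $m$ episodes. Let $\hat\pi$ be a most frequently played policy.

*Second phase.* For $\rho=\frac12,\frac14,\frac18,\dots$, run a block. Start a fresh $\mathrm{QW}(\Pi\setminus\{\hat\pi\},\eta)$, set $S_0=0$, and in episodes $t=1,\dots,m/\rho$ of the block do the following.

1. Draw $\sigma_t=+1,-1,0$ with probabilities $\rho,\rho,1-2\rho$.
2. If $\sigma_t=-1$, call QW. Otherwise execute $\hat\pi$.
3. Set $S_t=S_{t-1}+\sigma_tY_t$.
4. End the epoch unless
$$
g\rho t-2B\le S_t\le37B. \tag{2}
$$

---

A full block calls QW about $m$ times, and $B$ bounds all statistical errors at that sample size. The upper bound in (2) limits the cost of these calls relative to $\hat\pi$. The lower bound checks that $\hat\pi$ is outperforming QW. Since QW competes with every other policy, this one check covers all of them.

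## 5 Theoretical Analysis

We first define the gap and state the two guarantees. Constants are absolute and have not been optimized.

**Definition 1.** *In the stochastic setting, let $\pi^*$ be the optimal policy and let $\Delta_{\min}=\min_{\pi\ne\pi^*}(V^{\pi^*}-V^\pi)$. Write $\Delta=\Delta_{\min}/H\in(0,1]$.*

**Theorem 2.** *(Stochastic setting) With probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathrm{Reg}(K;\Pi)=O\!\left(\frac{dH^2\log K\,\log(|\Pi|K/\delta)}{\Delta_{\min}}\right).
$$

**Theorem 3.** *(Adversarial setting) With probability at least $1-\delta$, Algorithm 2 satisfies*

$$
\mathrm{Reg}(K;\Pi)=O\!\left(\sqrt{dH^2K\log(|\Pi|K/\delta)}\right).
$$

### 5.1 Regret Analysis of a Single Epoch

This subsection applies to both settings. Within a block, number the episodes from $1$, put $\xi_k=\mathbb 1\{\sigma_k=-1\}$, and define

$$
\begin{aligned}
R_t&=\sum_{k\le t}\big(u_k(\hat\pi)-u_k(\pi_k)\big),\\
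D_t(\pi)&=\sum_{k\le t}\big(u_k(\hat\pi)-u_k(\pi)\big),\\
\tilde D_t(\pi)&=\sum_{k\le t}\xi_k\big(u_k(\hat\pi)-u_k(\pi)\big).
\end{aligned}
$$

Thus $R_t$ is the normalized regret against the candidate, $D_t(\pi)$ is the candidate's lead over $\pi$, and $\tilde D_t(\pi)$ is that lead on the episodes where QW is called. The normalized regret against $\pi$ is $R_t-D_t(\pi)$.

**Lemma 1.** *With probability at least $1-\delta$, the following claims hold in every epoch. Claims 2–4 hold at every time $t$ of every block and for every $\pi\ne\hat\pi$.*

1. *The first phase has normalized regret at most $B$ against every policy.*
2. $|S_t-R_t|\le B$.
3. $|\tilde D_t(\pi)-\rho D_t(\pi)|\le B$.
4. $R_t\le\tilde D_t(\pi)+B$.

Claims 1 and 4 come from Theorem 1, and claims 2 and 3 are concentration bounds for martingales with bounded increments. The proof is in Appendix A. From now on we work on this event, and the rest of the argument is deterministic. Combining claims 2–4 gives

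$$
\rho D_t(\pi)\ge S_t-3B\qquad\text{for all }\pi\ne\hat\pi. \tag{3}
$$

**Lemma 2.** *Every epoch, finished or not, has normalized regret at most $B\big(13+39\log_2(1+K/m)\big)$ against every $\pi\in\Pi$.*

*Proof.* Let $J$ be the number of blocks begun in the epoch. If $J=0$, claim 1 suffices. Otherwise the last block is preceded by $m+2m+\dots+2^{J-1}m=(2^J-1)m$ episodes of the epoch, so $J\le\log_2(1+K/m)$.

Before each step, $S$ lies in $[-2B,37B]$, and a step changes it by at most $1\le B$. Hence $-3B\le S_t\le38B$ at all times. By claim 2, every block ends with $R\le39B$.

It remains to show that the final leads $D(\pi)$ of the blocks sum to at least $-12B$. They vanish for $\pi=\hat\pi$, so let $\pi\ne\hat\pi$.

- Let $\rho$ be the rate of the last block. By (3), its lead is at least $-6B/\rho$.
- An earlier block with rate $\rho'$ passed test (2) at time $m/\rho'$, so it ended with $S\ge gm-2B=15B$. By (3), its lead is at least $12B/\rho'>0$.

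If $J\ge2$, the second-to-last block has $\rho'=2\rho$. Its lead covers any deficit of the last block, so the sum is nonnegative. If $J=1$, then $\rho=1/2$ and the sum is at least $-12B$.

Adding the first phase, the normalized regret is at most $B+39BJ+12B$. □

### 5.2 Regret Analysis in the Stochastic Setting

The guesses $g$ start above $1$ and are halved each epoch, so exactly one of them satisfies $g\le\Delta<2g$.

**Lemma 3.** *In the epoch with $g\le\Delta<2g$, test (2) never fails.*

*Proof.* In this epoch $17B\le m\Delta<34B$. By claim 1, the first phase plays suboptimal policies at most $B/\Delta\le m/17$ times. Hence $\hat\pi=\pi^*$.

Let $\pi'$ be a second-best policy, so that $D_t(\pi')=t\Delta$ in every block. There QW can only play policies that are no better than $\pi'$, which gives $R_t\ge\tilde D_t(\pi')$. Claims 2 and 3 now give the lower bound below, and (3) gives the upper bound:

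$$
\rho t\Delta-2B\le S_t\le\rho t\Delta+3B .
$$

Since $\Delta\ge g$ and $\rho t\Delta\le m\Delta<34B$, test (2) holds. □

*Proof of Theorem 2.* By Lemma 3, the algorithm never moves beyond that epoch, in which $\varepsilon=g/204>\Delta/408$. The quantity $B=12dL/\varepsilon$ doubles from one epoch to the next, so its values over all epochs begun sum to $O(dL/\Delta)$. By Lemma 2, the total normalized regret is $O(dL\log K/\Delta)$. Multiply by $H$ and substitute $\Delta=\Delta_{\min}/H$. □

### 5.3 Regret Analysis in the Adversarial Setting

*Proof of Theorem 3.* If $K\le4dL$, the normalized regret is at most $K\le2\sqrt{dLK}$. Otherwise every epoch begun has $m<4K$. Indeed, the first has $m=16dL$, and each later one is preceded by a complete first phase of $m/4$ episodes.

Since $m$ quadruples between epochs, for each integer $i\ge0$ at most one epoch has $4^{-i}K\le m<4^{1-i}K$. For that epoch,

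$$
B=12\sqrt{dLm}\le24\cdot2^{-i}\sqrt{dLK},\qquad \log_2(1+K/m)\le2i+1 .
$$

By Lemma 2, the normalized regret against every policy is at most

$$
24\sqrt{dLK}\,\sum_{i\ge0}2^{-i}(52+78i)=O\big(\sqrt{dLK}\big).
$$

Multiplying by $H$ completes the proof. □

## 6 Conclusion

We have proved high-probability BoBW guarantees for linear MDP with known transition, using one adversarial learner and one test on observed rewards. The same bound on the regret of an epoch serves both settings. The linear structure enters only through Theorem 1, so the argument applies to any learner with a guarantee of that form on subsets of $\Pi$.

Like the original result, ours enumerates the policy set, needs known transitions, and assumes a unique optimal policy in the stochastic setting. Uniqueness is what separates the candidate from its competitors in Lemma 3, and removing it would require a different test.

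## References

Anonymous. Simultaneously learning stochastic and adversarial Markov decision process with linear function approximation. Manuscript under double-blind review, n.d.

Peter Bartlett, Varsha Dani, Thomas Hayes, Sham Kakade, Alexander Rakhlin, and Ambuj Tewari. High-probability regret bounds for bandit online linear optimization. In *Conference on Learning Theory*, 2008.

Sébastien Bubeck and Aleksandrs Slivkins. The best of both worlds: Stochastic and adversarial bandits. In *Conference on Learning Theory*, 2012.

Olivier Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4), 2012.

Nicolò Cesa-Bianchi, Yishay Mansour, and Gilles Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Christoph Dann, Chen-Yu Wei, and Julian Zimmert. A blackbox approach to best of both worlds in bandits and beyond. In *Conference on Learning Theory*, 2023.

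David Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Jiafan He, Dongruo Zhou, and Quanquan Gu. Logarithmic regret for reinforcement learning with linear function approximation. In *International Conference on Machine Learning*, 2021.

Shinji Ito and Kei Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. In *Conference on Learning Theory*, 2023.

Chi Jin, Zhuoran Yang, Zhaoran Wang, and Michael I. Jordan. Provably efficient reinforcement learning with linear function approximation. In *Conference on Learning Theory*, 2020.

Tiancheng Jin and Haipeng Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. In *Advances in Neural Information Processing Systems*, 2020.

Fang Kong, Canzhe Zhao, and Shuai Li. Best-of-three-worlds analysis for linear bandits with follow-the-regularized-leader algorithm. In *Conference on Learning Theory*, 2023.

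Chung-Wei Lee, Haipeng Luo, Chen-Yu Wei, Mengxiao Zhang, and Xiaojin Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. In *International Conference on Machine Learning*, 2021.

Gergely Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*, 2015.

Gergely Neu and Julia Olkhovskaya. Online learning in MDPs with linear function approximation and bandit feedback. In *Advances in Neural Information Processing Systems*, 2021.

Aldo Pacchiano, Christoph Dann, and Claudio Gentile. Best of both worlds model selection. arXiv:2206.14912, 2022.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Chen-Yu Wei, Christoph Dann, and Julian Zimmert. A model selection approach for corruption robust reinforcement learning. In *Algorithmic Learning Theory*, 2022.

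Canzhe Zhao and Vincent Y. F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.

Julian Zimmert and Tor Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *Conference on Learning Theory*, 2022.

## A Analysis of the Good Event

*Proof of Lemma 1.* Condition on the history at the start of a first phase or a block, which fixes its parameters. All martingale increments are set to zero after it ends.

Since $L/\eta=m\varepsilon$ and $\eta d=\varepsilon$, the bound in Theorem 1 is at most $12m\varepsilon=B$ whenever $N\le2m$. This proves claim 1. For a block, we use Lemma 4(ii) with $\lambda=\varepsilon\le1/4$, together with $L/\varepsilon\le m\varepsilon$ and $\rho t\le m$.

*Claim 2.* The increments of $S_t-R_t$ are

$$
X_k=\sigma_kY_k-u_k(\hat\pi)+u_k(\pi_k),\qquad |X_k|\le2 .
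$$

If $\sigma_k=0$, then $X_k=0$. Given $\mathcal F_k$ and $\sigma_k=\pm1$, the mean of $X_k$ is $\pm u_k(\hat\pi)$. Hence $\mathbb E[X_k\mid\mathcal F_k]=0$ and $\mathbb E[X_k^2\mid\mathcal F_k]\le8\rho$. Therefore $|S_t-R_t|\le9m\varepsilon\le B$.

*Claim 3.* Let $c_k\in[-1,1]$ be $\mathcal F_k$-measurable. Then $(\xi_k-\rho)c_k$ lies in $[-1,1]$, has conditional mean zero, and has conditional second moment at most $\rho$. Therefore

$$
\Big|\sum_{k\le t}(\xi_k-\rho)c_k\Big|\le2m\varepsilon . \tag{4}
$$

Take $c_k=u_k(\hat\pi)-u_k(\pi)$ for each $\pi\ne\hat\pi$.

*Claim 4.* By (4) with $c_k=1$, QW is called at most $m+2m\varepsilon\le2m$ times. Since $\pi_k=\hat\pi$ whenever $\xi_k=0$, Theorem 1 gives

$$
R_t-\tilde D_t(\pi)=\sum_{k\le t}\xi_k\big(u_k(\pi)-u_k(\pi_k)\big)\le B .
$$

A first phase fails with probability at most $(|\Pi|+2)e^{-L}$. A block uses Lemma 4(ii) $|\Pi|+1$ times and Theorem 1 once, so it fails with probability at most $3(|\Pi|+1)e^{-L}$. Both are at most $5|\Pi|e^{-L}\le\delta/K$. At most $K$ first phases and blocks are begun in total, and a union bound completes the proof. □

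## B High Probability Guarantee for Quadratic Weights

*Proof of Theorem 1.* Consider a call in episode $k$. Let $\mathbb E$ denote expectation given $\mathcal F_k$ and the decision to call, and put $\bar u_k=\sum_\pi p(\pi)u_k(\pi)$.

Since $1+z+z^2>0$ and $b\ge0$, all weights stay positive. Hence $\phi_{\pi,h}$ lies in the range of $\Sigma_h$ for every $\pi\in\Gamma$. We have

$$
\mathbb E\,z(\pi)=\eta u_k(\pi),\qquad
\mathbb E\,z(\pi)^2\le b(\pi),\qquad
\sum_\pi p(\pi)b(\pi)\le\eta^2d . \tag{5}
$$

The first relation follows from $\mathbb E[\phi_{\pi_k,h}y_{k,h}]=\Sigma_h\theta_{k,h}$. The second follows from Jensen's inequality over $h$, the bound $y_{k,h}^2\le1$, and $\Sigma_h^+\Sigma_h\Sigma_h^+=\Sigma_h^+$. The third follows from $\operatorname{Tr}(\Sigma_h^+\Sigma_h)\le d$.

By (5), the total weight does not grow too quickly:

$$
\mathbb E\sum_\pi p(\pi)f(\pi)\le1+\eta\bar u_k+3\eta^2d . \tag{6}
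$$

Next we show that each individual weight grows quickly enough. Dropping the argument $\pi$, for every real $z$,

$$
f\cdot(1-z+z^2+2b)=(1+z^2+2b)^2-z^2\ge1+4b .
$$

Together with (5) and $\eta u_k(\pi)\le1/4$, this gives

$$
\mathbb E\,\frac1{f(\pi)}\le\frac{1-\eta u_k(\pi)+3b(\pi)}{1+4b(\pi)}\le1-\eta u_k(\pi). \tag{7}
$$

Now consider the three variables

$$
\log\sum_{\pi'}p(\pi')f(\pi')-\eta\bar u_k-3\eta^2d,
\qquad
\eta u_k(\pi)-\log f(\pi),
\qquad
\eta\big(\bar u_k-u_k(\pi_k)\big)-\eta^2 .
$$

Each satisfies $\mathbb E\,e^X\le1$. This follows from (6) for the first, from (7) for the second, and from $e^x\le1+x+x^2$ on $[-1,1]$ for the third. Set them to zero in episodes without a call. As $\pi$ ranges over $\Gamma$, there are $|\Gamma|+2$ sequences in total. By Lemma 4(i), with the stated probability all their partial sums are at most $L$.

Add the three sums over the first $N$ calls. With $w$ the weights after these calls, the logarithms telescope to

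$$
\log\frac{\sum_{\pi'}w(\pi')}{|\Gamma|}-\log w(\pi)\ge-\log|\Gamma|\ge-L .
$$

Therefore $\eta\sum\big(u_k(\pi)-u_k(\pi_k)\big)\le4L+4\eta^2dN$, where the sum is over those calls. □

## C Concentration Inequalities

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale $(M_t)$ with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge x)\le1/x$ for all $x>0$. We use two standard consequences, the second a form of the inequality of Freedman (1975).

**Lemma 4.** *Let $X_k$ be $\mathcal F_{k+1}$-measurable, and let $L,\lambda,\nu>0$.*

*(i) If $\mathbb E[e^{X_k}\mid\mathcal F_k]\le1$ for all $k$, then with probability at least $1-e^{-L}$ we have $\sum_{k\le t}X_k\le L$ for all $t$.*

*(ii) If $\mathbb E[X_k\mid\mathcal F_k]=0$, $\mathbb E[X_k^2\mid\mathcal F_k]\le\nu$ and $\lambda|X_k|\le1$ for all $k$, then with probability at least $1-2e^{-L}$ we have $\big|\sum_{k\le t}X_k\big|\le L/\lambda+\lambda\nu t$ for all $t$.*

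*Proof.* For (i), apply Ville's inequality to $\exp\big(\sum_{k\le t}X_k\big)$. For (ii), the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that (i) applies to both sequences $\pm\lambda X_k-\lambda^2\nu$. □
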